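# CYCLING OF THE PROXIMAL INTERIOR POINT ALGORITHM ON NONCONVEX POLYNOMIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Proximal Interior Point Algorithm (PIPA) of Corbineau, Chouzenoux and Pesquet converges on convex problems under strict complementarity and one strictly convex constraint. We show that convexity of the objective cannot be replaced by the Kurdyka-Łojasiewicz property. We construct a polynomial on the unit ball of $\mathbb R^3$, with strict complementarity, on which the outer iterates cycle among distinct global minimizers. This happens for an open set of starting points, every geometric barrier schedule with a given initial value, all metrics within prescribed bounds, and all sufficiently accurate inner solves. We then determine which schedules exclude such behavior. Over semi-algebraic problems with a bounded convex feasible set and finitely many stationary points per subproblem, accurate inner solves guarantee convergence if and only if $\mu_{j-1}-\mu_j=O(\mu_{j-1}^q)$ for every $q$. No schedule that reaches $\mu$ in polynomially many stages in $1/\mu$ meets this condition.

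**Index Terms—** Interior point methods, Proximal algorithms, Nonconvex optimization, Kurdyka-Łojasiewicz property, Counterexamples.

## 1. INTRODUCTION

Barrier methods replace a constrained problem by a sequence of unconstrained ones, indexed by parameters $\mu_j$ decreasing to $0$. Each is solved starting from the output of the previous one [1]. PIPA [2, 3] solves these subproblems by variable metric forward-backward steps. Its convergence theorem [2, Theorem 3.1], stated for convex data, has three parts. The inner iterates converge under the Kurdyka-Łojasiewicz (KL) property. The limit points of the outer iterates are solutions. Finally, the whole outer sequence converges under strict complementarity if one constraint is strictly convex. The removal of convexity is proposed in [2] as a direction for further work.

The first two parts have nonconvex counterparts. Bounded descent sequences for a fixed analytic or KL function converge [4, 5]. De Marchi and Themelis [6] obtain optimality conditions at the limit points of an interior proximal gradient method, and Hinder and Ye [7] bound the number of barrier iterations needed to reach approximate stationarity.

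One may expect the third part to extend to polynomial data as well. In the smooth convex counterexamples of [8, 9] the central path itself oscillates, whereas a bounded semi-algebraic path always has a limit (see [10] for this argument). For a related splitting method with vanishing smoothing, Tao obtains non-convergence by interpolating data along a prescribed spiral [11], and recovers convergence in a KL framework [12].

In this paper we show that this expectation is false. In our examples every branch of stationary points converges, but each reduction of $\mu$ that is not extremely small forces the algorithm onto the next branch. The mechanism resembles the ratchets of statistical physics [13]. It needs no adversarial choice of metric, and more accurate inner solves do not remove it. To our knowledge, these are the first examples of a warm-started barrier descent method cycling in this way on polynomial data. We also prove a converse, for subproblems with finitely many stationary points, which identifies exactly the schedules that are safe.

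Section 2 describes the problem and the algorithm. The results are stated in Section 3 and proved in Section 4.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

For a positive definite matrix $A$, let $\|x\|_A^2=\langle x,Ax\rangle$, and let $\mathrm{prox}^A_{\gamma f}(x)$ be the set of minimizers of $\frac12\|\cdot-x\|_A^2+\gamma f$. The limiting subdifferential is denoted by $\partial$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

We use the following standard facts [14].

- First-order formulas preserve semi-algebraicity, and the usual formula for the dimension of fibers holds.
- A semi-algebraic function of $\mu>0$ is, near $0$, of class $C^1$ and either constant or strictly monotone. If it is positive, it lies between $\mu^a$ and $\mu^{-a}$ near $0$, for some integer $a$.
- A semi-algebraic family of finite sets indexed by $\mu$ is, near $0$, a disjoint union of finitely many semi-algebraic graphs.

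### 2.2. Problem and algorithm

We minimize $f+g$ subject to $c_i\le0$ for $1\le i\le p$. Let $\mathcal D=\{x\in\mathbb R^n\mid(\forall i)\ c_i(x)<0\}$ and

$$B=-\sum_i\ln(-c_i),\qquad \varphi_\mu=g+\mu B,\qquad \Phi_\mu=f+\varphi_\mu, \tag{1}$$

with value $+\infty$ outside $\mathcal D$. Put $S_\mu(x)=\mathrm{dist}(0,\partial\Phi_\mu(x))$ and $Z_\mu=\{x\in\mathcal D\mid S_\mu(x)=0\}$.

A *schedule* is a nonincreasing positive sequence $(\mu_j)_{j\in\mathbb N}$ with limit $0$. We set $\mu_{-1}=\mu_0$. The parameters of PIPA are $\bar\gamma>0$ and $\theta,\delta\in\,]0,1[$. If $f$ is nonconvex, we require $\delta<1/2$.

Stage $j$ starts from $x_{j,0}\in\mathcal D$. At $x=x_{j,k}$, a metric $A=A_{j,k}$ is chosen. The stepsizes $\gamma=\bar\gamma,\bar\gamma\theta,\ldots$ are then tried until the point $x^+\in\mathrm{prox}^A_{\gamma f}(x-\gamma A^{-1}\nabla\varphi_{\mu_j}(x))$ satisfies, with $d=x^+-x$,

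$$\varphi_{\mu_j}(x^+)-\varphi_{\mu_j}(x)-\langle d,\nabla\varphi_{\mu_j}(x)\rangle\le\frac\delta\gamma\|d\|_A^2. \tag{2}$$

Then $x_{j,k+1}=x^+$. The stage ends when each of

$$\|d\|,\quad \frac{\|Ad\|}\gamma,\quad \sum_i\Big|\frac{c_i(x^+)}{c_i(x)}-1\Big|,\quad \mu_j\Big\|\sum_i\frac{\nabla c_i(x)-\nabla c_i(x^+)}{c_i(x)}\Big\| \tag{3}$$

is at most its prescribed positive tolerance. We denote by $\epsilon_j$ the largest of the four tolerances. The output of stage $j$ is the *outer iterate* $x_j$, and $x_{j+1,0}=x_j$.

## 3. MAIN RESULTS

Neither $f$ nor $g$ is assumed to be convex.

**Assumption 3.1.**

(i) *The functions $f$, $g$ and $c_i$ are real-valued and semi-algebraic on $\mathbb R^n$;*

(ii) *$f$ is locally Lipschitz and bounded from below, and $g$ has a locally Lipschitz gradient;*

(iii) *each $c_i$ is convex and $C^2$, and $\mathcal D$ is nonempty and bounded;*

(iv) *$Z_\mu$ is finite for all small $\mu>0$.*

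**Condition 3.1.** *For fixed $0<\underline\nu\le\bar\nu$ and all $j,k$,*

$$\underline\nu I\preceq A_{j,k}\preceq\bar\nu\Big(I+\frac1{\mu_{j-1}}\sum_i\nabla c_i(x_{j,k})\nabla c_i(x_{j,k})^\top\Big). \tag{4}$$

This implies the condition on the metrics in [2]. It allows uniformly bounded metrics, and also the growth in the normal directions that is typical of barrier Hessians. From now on, $\bar\gamma,\theta,\delta,\underline\nu,\bar\nu$ are fixed.

### 3.1. Non-convergence results

In the next two theorems, $n=3$, $f=0$, and the only constraint is $c_1(x)=\|x\|^2-1\le0$. Given an integer $N\ge1$, consider the $2N$ points

$$e_l=\big(\cos(l\pi/N),\ \sin(l\pi/N),\ 0\big),\qquad l\in\mathbb Z.$$

**Theorem 3.1.** *Let $q\ge2$ and $N\ge1$ be integers and let $\mu_0>0$. There exist a polynomial $g$, a number $\bar\epsilon>0$ and a nonempty open set $\mathcal U\subset\mathcal D$ with the following properties.*

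(i) *Assumption 3.1 holds, the points $e_l$ are global minimizers, and the Lagrange multiplier is positive at every global minimizer.*

(ii) *Take any schedule starting at $\mu_0$, any tolerances $\epsilon_j\le\bar\epsilon\mu_j^{6q+8}$, any metrics satisfying Condition 3.1, and any $x_{0,0}\in\mathcal U$. Then there are integers $l_j$ such that $\|x_j-e_{l_j}\|=O(\mu_j^{1/3})$ and*

$$l_j=l_{j-1}+1\quad\text{whenever}\quad\mu_{j-1}-\mu_j\ge\mu_{j-1}^q.$$

With $q=2$, a single polynomial produces an asymptotic cycle of period $2N$ for all schedules $\mu_0\rho^{-j}$ with $\rho>1$. The schedule $\mu_0(j+1)^{-\beta}$ is covered by any $q>1+1/\beta$.

Convexity of $g$ is the only hypothesis of [2, Theorem 3.1(iii)] that fails here. Indeed, $\Phi_\mu$ is analytic on $\mathcal D$, hence KL, and $\epsilon_j/\mu_j\to0$. Moreover, $g$ can be made bounded and globally gradient-Lipschitz by changing it outside the ball, which does not affect the algorithm.

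If strict complementarity is given up, cycling persists for tolerances almost as loose as the $o(\mu_j)$ allowed in [2].

**Theorem 3.2.** *Let $\alpha>0$ and $N\ge1$. There is a polynomial $g$, for which Assumption 3.1 holds and the points $e_l$ are global minimizers, with the following property. Let $\rho>1$ and $\bar\epsilon>0$, and let $\mu_0$ be small enough. For $x_{0,0}$ in a nonempty open set, every run with*

$$\mu_j=\mu_0\rho^{-j},\qquad \epsilon_j\le\bar\epsilon\mu_j^{1+\alpha},\qquad \underline\nu I\preceq A_{j,k}\preceq\bar\nu I$$

*satisfies $x_j-e_{j+l}\to0$ for some integer $l$.*

### 3.2. Convergence results

**Theorem 3.3.** *Under Assumption 3.1, there is an integer $q\ge2$, depending only on the problem, such that for every run satisfying Condition 3.1 and $\epsilon_j=O(\mu_j^q)$:*

(i) *$(x_j)_{j\in\mathbb N}$ has finitely many limit points;*

(ii) *if also $\mu_{j-1}-\mu_j=O(\mu_{j-1}^q)$, then $(x_j)_{j\in\mathbb N}$ converges.*

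**Corollary 3.1.** *Let $\delta<1/2$. For a given schedule, the following are equivalent.*

(i) *$\mu_{j-1}-\mu_j=O(\mu_{j-1}^q)$ for every $q$.*

(ii) *For every problem satisfying Assumption 3.1, there is a positive sequence $(\epsilon_j^\star)_{j\in\mathbb N}$ such that every run satisfying Condition 3.1 and $\epsilon_j\le\epsilon_j^\star$ has convergent outer iterates.*

*Proof.* Theorem 3.3 shows that (i) implies (ii). If (i) fails, there is $q\ge2$ such that $\mu_{j-1}-\mu_j\ge\mu_{j-1}^q$ infinitely often. Theorem 3.1 then gives non-convergent runs with arbitrarily small tolerances. ∎

The schedule $1/\ln(j+2)$ satisfies (i). On the other hand, (i) gives $\mu_j^{-r}-\mu_{j-1}^{-r}=O(1)$, hence $\mu_j\gtrsim j^{-1/r}$, for every $r\ge1$. Reaching a value $\mu$ therefore takes more stages than any power of $1/\mu$.

## 4. PROOFS

### 4.1. The inner loop

We first record some routine properties of the line search (compare [3, 6, 15]).

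**Lemma 4.1.** *Under Assumption 3.1(i)–(iii) and Condition 3.1, every stage terminates. Each accepted step satisfies*

$$\Phi_{\mu_j}(x)-\Phi_{\mu_j}(x^+)\ge\delta'\gamma^{-1}\|d\|_A^2, \tag{5}$$

*where $\delta'=1-\delta$ if $f$ is convex and $\delta'=\frac12-\delta$ otherwise. If $\epsilon_j\le1/2$, then $S_{\mu_j}(x_j)\le C\epsilon_j$, where $C$ depends only on the problem and on $\max\{1,\mu_0\}$.*

*Proof.* The definition of the proximity operator gives

$$f(x^+)+\langle d,\nabla\varphi_{\mu_j}(x)\rangle+\frac1{2\gamma}\|d\|_A^2\le f(x),$$

with $1/\gamma$ in place of $1/(2\gamma)$ if $f$ is convex. Adding (2) yields (5).

The iterates of a stage thus stay in a compact subset of $\mathcal D$, on which the displayed inequality bounds trial steps by $O(\sqrt\gamma)$. Since $\nabla\varphi_{\mu_j}$ is Lipschitz near this set, the accepted stepsizes are bounded away from $0$. If the stage were infinite, (5) would give $d\to0$, and all quantities in (3) would tend to $0$. Hence the stage terminates.

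At the last step, put $\lambda_i=-\mu_j/c_i(x)$ and $\xi=-\nabla\varphi_{\mu_j}(x)-Ad/\gamma\in\partial f(x^+)$. By (3),

$$\xi+\nabla g(x^+)+\sum_i\lambda_i\nabla c_i(x^+)=O(\epsilon_j).$$

Fix $x^\circ\in\mathcal D$ and take the inner product with $x^+-x^\circ$. Convexity of the $c_i$ gives $\sum_i\lambda_i|c_i(x^\circ)|\le O(1)+\sum_i\lambda_i|c_i(x^+)|\le O(1)+2p\mu_j$. So the $\lambda_i$ are bounded. By the third test, replacing $\lambda_i$ by $-\mu_j/c_i(x^+)$ changes it by at most $2\epsilon_j\lambda_i$. The last claim follows. ∎

### 4.2. The polynomial model

Write $x=(\xi_1,\xi_2,z)$ and $s=1-\|x\|^2$. Define real polynomials $a,b$ by $a+\mathrm ib=(\xi_1+\mathrm i\xi_2)^N$, and set

$$\begin{aligned}U&=b^3+s(b-a)(a^2+b^2),& V&=s^ma(a^2+b^2),\\ R&=(zU-s^K)^2+(zV+s^K)^2,& g&=M(s^\kappa+R).\end{aligned} \tag{6}$$

The parameters are chosen as follows.

| | $\kappa$ | $m$ | $K$ | $M$ |
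|---|---|---|---|---|
| Theorem 3.1 | $1$ | $q+1$ | $2q+2$ | $M\ge1$ with $\mu_0/M$ small |
| Theorem 3.2 | even, $\ge\max\{8,10/\alpha\}$ | $2$ | $\kappa/2+2$ | $1$ |

On the ball $g\ge0$, with equality exactly where $s=R=0$. This includes the points $e_l$. At such points $\nabla R=0$, so the multiplier equals $M$ when $\kappa=1$.

**Coordinates.** Off the $z$-axis, write $\xi_1+\mathrm i\xi_2=re^{\mathrm i\omega/N}$ and $\zeta=r^{3N}z$. Then $R=(u\zeta-s^K)^2+(v\zeta+s^K)^2$, where

$$u=\sin^3\omega+s(\sin\omega-\cos\omega),\qquad v=s^m\cos\omega.$$

For $s>0$, the numbers $u$ and $v$ never vanish together. We can thus write $v+\mathrm iu=Qe^{\mathrm i\psi}$, with $Q>0$ and $\psi(s,\omega)$ continuous, normalized by $\psi(s,\pi/2)=\pi/2$. Direct computation gives

$$Q^2\partial_\omega\psi=s^m(3\sin^2\omega\cos^2\omega+\sin^4\omega+s), \tag{7}$$

$$\tan\psi=\tau/s^m,\qquad \tau:=u/\cos\omega=(\sin^2\omega+s)\tan\omega-s. \tag{8}$$

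The map $\psi(s,\cdot)$ is an increasing bijection of each interval $[l\pi-\frac\pi2,l\pi+\frac\pi2]$ onto itself. Completing the square in $\zeta$ gives

$$R=w^2+H,\qquad w=Q\zeta-s^K(\sin\psi-\cos\psi),\qquad H=s^{2K}(1+\sin2\psi). \tag{9}$$

In particular, $\partial_\zeta R=2Qw$.

The term $H$ is the ratchet. Near $\omega=l\pi+s^{1/3}$ it has a well, at $\psi=l\pi-\pi/4$, followed very closely by a ridge, at $\psi=l\pi+\pi/4$. It then decreases all the way to the next well. When $s$ decreases, the well and the ridge move backward faster than the algorithm can follow, and the iterate is left beyond the ridge.

**Assumption 3.1(iv).** We claim that the restriction of $R$ to each sphere $\{s=\text{const}\}$, $0<s<1$, has finitely many critical points. Away from the poles, $\zeta=(1-s-z^2)^{3N/2}z$. Its derivative in $z$ vanishes on just two circles, where $\zeta\ne0$. On each of them, $R$ is a trigonometric polynomial in $\omega$. It is nonconstant, because its values at $\pm\pi/2$ differ by $4(1+s)s^K|\zeta|$. Elsewhere, (7) and (9) show that a critical point satisfies $w=\cos2\psi=0$, which leaves finitely many points.

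The set where $\nabla R$ is radial therefore has dimension at most $1$. Every nonzero point of $Z_\mu$ belongs to this set and determines $\mu$. Hence $Z_\mu$ is infinite for at most finitely many $\mu$. This proves Theorem 3.1(i) and the corresponding claims in Theorem 3.2.

**Estimates near the equator.** Let $\Omega=\{0<s<\eta,\ |z|<\eta\}$. We fix $\eta$ so small that $(s,\omega,\zeta)$ are smooth local coordinates near $\overline\Omega$ and $|\partial_sR|\le1/4$ on $\Omega$. Partial derivatives refer to these coordinates. For $\eta$ small, we have on $\Omega$

$$s^m\lesssim Q\lesssim1,\qquad \partial_\omega\psi\gtrsim s^{m+1},\qquad |\partial_s\psi|+|\partial_\omega\psi|\lesssim s^{-m}, \tag{10}$$

$$|z|\asymp|\zeta|\lesssim s^{-m}(\sqrt R+s^K),\qquad |\partial_sR|\lesssim\min\{\sqrt R,\ s^{-m}(R+s^{2K})\}. \tag{11}$$

Indeed, $|v|\ge s^m/2$ if $|\cos\omega|\ge1/2$, and $|u|\ge1/2$ otherwise. The derivatives of $\psi$ are $O(1/Q)$, and (7) gives the lower bound. For (11), use $Q|\zeta|\le\sqrt R+\sqrt2s^K$ and $|\partial_sR|\lesssim\sqrt R\,(|\zeta|+s^{K-1})$.

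### 4.3. Analysis of one stage

Let $t_j=(\mu_j/(\kappa M))^{1/\kappa}$. In both theorems we may take $t_0$ as small as we wish. In Sections 4.3–4.5, implied constants are independent of $j$, $k$, $M$ and the run, and depend on $\mu_0$ only through $\max\{1,\mu_0\}$. The symbol $o(1)$ refers to $t_0\to0$, uniformly in the stage.

Fix a stage $j$ and write $t=t_j$, $\bar t=t_{j-1}$, $\Delta=\bar t-t$ and $y_k=x_{j,k}$. Up to an additive constant, $\Phi_{\mu_j}/M$ equals

$$\Psi=h(s)+R,\qquad h(s)=s^\kappa-t^\kappa-\kappa t^\kappa\ln(s/t)\ge0.$$

The ratio $h/t^\kappa$ depends only on $s/t$. Thus $h=O(t^\kappa)$ implies $s\asymp t$, and $h=o(t^\kappa)$ implies $s=t(1+o(1))$. When $s\asymp t$,

$$h\asymp t^{\kappa-2}(s-t)^2,\qquad |h'|\asymp t^{\kappa-2}|s-t|. \tag{12}$$

Since $f=0$, each step is $d=-\gamma A^{-1}\nabla\Phi_{\mu_j}$. Also $M\lesssim1/t$. Inequality (5) therefore gives

$$\Psi(y_k)-\Psi(y_{k+1})\gtrsim\|\nabla\Psi(y_k)\|_{A^{-1}}\|y_{k+1}-y_k\|,\qquad \|y_{k+1}-y_k\|^2\lesssim\Psi(y_k)/t. \tag{13}$$

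We use the classical length argument of Łojasiewicz [4]. If $\|\nabla\Psi\|_{A^{-1}}\gtrsim\beta\sqrt\Psi>0$ at $y_{k'},\ldots,y_{k''-1}$, then (13) and the concavity of the square root yield

$$\sum_{k=k'}^{k''-1}\|y_{k+1}-y_k\|\lesssim\sqrt{\Psi(y_{k'})}/\beta. \tag{14}$$

This bound also controls $y_{k''}$. By induction, it therefore suffices to know the gradient inequality on a ball whose radius is much larger than the bound. All steps below will be $o(1)$, and we lift $\omega$ continuously along them.

By Lemma 4.1, the output of the stage satisfies

$$\|\nabla\Psi(x_j)\|\lesssim t^{2K+2m+2}. \tag{15}$$

In Theorem 3.1 the exponent is $6q+8$, and we choose $\bar\epsilon$ after $M$ so that $\epsilon_j\le1/2$ and (15) holds with constant $1$. In Theorem 3.2 the exponent is $\kappa+10\le\kappa(1+\alpha)$.

We say that $x\in\Omega$ is *parked at level $t$ with index $l$* if

$$|s-t|\le t^m,\qquad R\le3t^{2K},\qquad |\psi-l\pi|\le\pi/3.$$

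At such a point, (8) gives $|\tau|\le2s^m$, hence $|\sin\omega|^3\le s+2s^m$. Together with (11), this yields

$$\omega-l\pi=O(t^{1/3}),\qquad z=O(t^{K-m}),\qquad \|x-e_l\|=O(t^{1/3}). \tag{16}$$

**Lemma 4.2.** *If $x_j\in\Omega$ and $s(x_j)\asymp t$, then $x_j$ is parked at level $t$, and $\cos2\psi=O(t)$ at $x_j$.*

*Proof.* From $\partial_\zeta\Psi=2Qw$, (10) and (15), we get $w=O(t^{2K+m+2})$. Next,

$$\partial_\omega\Psi=2w\,\partial_\omega w+2s^{2K}\cos2\psi\ \partial_\omega\psi,$$

and $\partial_\omega w=O(1)$ because $K\ge m$. By (10) and (15), $\cos2\psi=O(t)$. So $\psi$ is within $o(1)$ of $l\pi\pm\pi/4$ for some $l$.

Since $R=O(t^{2K})$, (11) and (15) give $h'(s)=O(t^{2K-m})$. By (12), $s-t=O(t^{2K-m-\kappa+2})$, which is $o(t^m)$ for both sets of parameters. Finally, $R\le w^2+2s^{2K}\le3t^{2K}$. ∎

The next lemma shows that the ridge overtakes the iterate.

**Lemma 4.3.** *Let $y_0$ be parked at level $\bar t$ with index $l$, and put $\bar s=s(y_0)$. At every $x\in\mathcal D$ with $\|x-y_0\|\le\bar t^{2/5}$,*

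$$\tau=(\bar s-s)(1+o(1))+O\big(\bar t^m+\bar t^{2/3}\|x-y_0\|\big). \tag{17}$$

*If moreover $\Delta\gtrsim\bar t^{m-1}$, $\|x-y_0\|\le\Delta\bar t^{-3/5}$ and $|s-t|\le\Delta/4$, then*

$$Q\ge\Delta/4,\qquad \psi=l\pi+\pi/2+o(1). \tag{18}$$

*In particular, if $\Delta\gtrsim\bar t^{m-1}$, no point within $\Delta\bar t^{-3/5}$ of $y_0$ is parked at level $t$.*

*Proof.* By (16), $\omega-l\pi=O(\bar t^{1/3})$ for all angles between those of $y_0$ and $x$. For these angles, $\partial_\omega\tau(\bar s,\omega)=O(\bar t^{2/3})$. Moreover, $\tau(y_0)=O(\bar t^m)$ and $\tau(s,\omega)-\tau(\bar s,\omega)=(\bar s-s)(1-\tan\omega)$. This proves (17).

Under the additional hypotheses, the error term is $o(\Delta)$ and $\bar s-s\ge(\frac34-o(1))\Delta$. Hence $\tau\ge\Delta/2$. It follows that $Q\ge\tau|\cos\omega|\ge\Delta/4$ and $\tan\psi\ge\Delta/(2\bar t^m)\gtrsim1/\bar t$, which gives (18). A point parked at level $t$ has $|s-t|\le t^m\le\Delta/4$, and its value of $\psi$ is incompatible with (18). ∎

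Once $\Psi$ is below the height of the ridges, the iterates cannot cross them.

**Lemma 4.4.** *If $y_k\in\Omega$ and $\Psi(y_k)\le3t^{2K}$ for some $k$, then $x_j$ is parked at level $t$. If moreover $\Psi(y_k)\le\frac32t^{2K}$ and $\psi(y_k)=l\pi+\pi/2+o(1)$, then its index is $l+1$.*

*Proof.* From $y_k$ on, $s=t(1+o(1))$ because $2K>\kappa$, and the steps have length $O(t^{K-1/2})$ by (13). If one of these iterates lies in $\Omega$, then $z=O(t^{K-m})$ by (11), so the next one lies in $\Omega$ too. Lemma 4.2 gives the first claim.

Under the additional hypotheses, (9) gives $\sin2\psi\le\frac12+o(1)$ at all these iterates. By (10), each step changes $\psi$ by $O(t^{K-m-1/2})=o(1)$. Hence $\psi$ stays in $]l\pi+\frac\pi4,l\pi+\frac{5\pi}4[$, at a fixed positive distance from the endpoints. At $x_j$ we have $\cos2\psi=o(1)$, which forces $\psi=(l+1)\pi-\frac\pi4+o(1)$. ∎

For both theorems we take $\mathcal U=\{x\in\Omega\mid\Psi(x)<3t_0^{2K}\}$, with $\Psi$ the function of stage $0$. This open set contains the point where $s=t_0$, $\psi=-\pi/4$ and $w=0$. By Lemma 4.4, $x_0$ is parked at level $t_0$. We now argue by induction on $j$.

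### 4.4. Proof of Theorem 3.1(ii)

Let $y_0=x_{j-1}$ be parked at level $\bar t$ with index $l$. Call the stage *long* if $\Delta\ge\bar t^q$, and *short* otherwise. Since $M\ge1$, it is long whenever $\mu_{j-1}-\mu_j\ge\mu_{j-1}^q$. By (16), it suffices to show that $x_j$ is parked at level $t$, with index $l+1$ if the stage is long.

Here $h'=1-t/s$, and $|\partial_sR|\le1/4$ on $\Omega$. So if $x_j\in\Omega$, then (15) gives $s(x_j)\asymp t$, and $x_j$ is parked by Lemma 4.2.

Put $\Lambda=\max\{\Delta,\bar t^q\}$ and $\ell=\Lambda/\sqrt{\bar t}\le\sqrt{\bar t}$. We have the elementary bounds

$$\frac{(s-t)^2}{2\max\{s,t\}}\le h(s)\le\frac{(s-t)^2}s=s\,h'(s)^2. \tag{19}$$

They give $\Psi(y_0)\lesssim\ell^2$ and then, at all iterates of the stage,

$$s\lesssim\bar t,\qquad |s-t|\lesssim\sqrt{\bar t\,\Psi}\lesssim\Lambda. \tag{20}$$

The coordinate vector $\partial_\zeta$ is orthogonal to $\nabla c_1$, and $\mu_{j-1}\ge\bar t$. By (4), $\|\partial_\zeta\|_A\lesssim1$ and $\|\partial_s\|_A\lesssim\bar t^{-1/2}$. Moreover, $|\partial_s\Psi|\ge\sqrt{h/s}-O(\sqrt\Psi)$ by (11) and (19). At iterates in $\Omega$, we deduce

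$$\|\nabla\Psi\|_{A^{-1}}\gtrsim\begin{cases}\sqrt\Psi&\text{if }h\ge\Psi/10,\\ Q\sqrt\Psi&\text{if }w^2\ge\Psi/10.\end{cases} \tag{21}$$

*Step 1: relaxation of $s$.* Follow the iterates until the first index $k_1$ at which $h\le R$, or until the stage ends. By (14) and (21), they travel a distance $O(\ell)$ and remain in $\Omega$.

If $k_1$ is reached, then $|\zeta|\lesssim\ell$ at $y_{k_1}$ by (16). At the same point, $Q\le|\tau|+s^m\lesssim\Lambda$ by (17) and (20). Hence

$$\Psi(y_{k_1})\le2R\lesssim Q^2\zeta^2+s^{2K}\lesssim\Lambda^2\ell^2. \tag{22}$$

By (20), $|s-t|\lesssim\Lambda^2=o(\Lambda)$ from then on.

*Step 2: relaxation of $\zeta$.* Let $E=\frac32t^{2K}$ for a long stage and $E=3t^{2K}$ for a short one. Continue until the first index $k_2\ge k_1$ at which $\Psi\le E$, or until the stage ends.

Consider an iterate of this step with $\Psi>E$. Assume inductively that it lies in $\Omega$ and, for a long stage, within $\Delta\bar t^{-3/5}$ of $y_0$, so that (18) holds. We claim that $H\le\frac45\Psi$.

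- If $s>t+t^2$, then $s-t\ge s^2/4$, and (19) gives $h\ge s^3/32\ge H$.
- If $s\le t+t^2$, then $H\le(2+o(1))t^{2K}$. For a long stage, (18) improves this to $H\le(1+o(1))t^{2K}$. For both kinds of stage, $H\le\frac45E$.

This proves the claim, so one of the two cases of (21) applies.

For a long stage, $Q\gtrsim\Lambda$ by (18). By (14) and (22), the distance traveled is $O(\ell)$. This is negligible compared with $\Delta\bar t^{-3/5}=\ell\,\bar t^{-1/10}$, which closes the induction.

For a short stage, $s\asymp\bar t$, so $Q\gtrsim\bar t^{q+1}=\bar t\Lambda$ by (10). The distance traveled is $O(\ell/\bar t)=O(\bar t^{q-3/2})=o(1)$, which again closes the induction.

*Step 3: conclusion.* A short stage either ends in $\Omega$ during the first two steps, or reaches $k_2$, where Lemma 4.4 applies. In both cases $x_j$ is parked.

A long stage cannot end before reaching $k_2$: its output would be parked within $O(\ell)$ of $y_0$, contradicting Lemma 4.3. At $y_{k_2}$ we have (18) and $\Psi\le\frac32t^{2K}$. By Lemma 4.4, $x_j$ is parked with index $l+1$. ∎

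### 4.5. Proof of Theorem 3.2

Let $y_0$ be parked at level $\bar t$ with index $l$. Now $\Delta\asymp\bar t\asymp t$ and $m=2$, so Lemma 4.3 applies. Since $\Psi(y_0)\lesssim t^\kappa$, all iterates of the stage have $s\asymp t$. We claim that

$$\|\nabla\Psi\|\gtrsim t^{\kappa/2-1}\sqrt\Psi \tag{23}$$

at every iterate within $\Delta\bar t^{-3/5}$ of $y_0$ at which $\Psi>\frac32t^{2K}$.

If $|s-t|\ge t^2$, then $h\gtrsim t^{\kappa+2}$, whereas $H\lesssim t^{\kappa+4}$. Otherwise (18) gives $H\le(1+o(1))t^{2K}$. In both cases $H\le\frac45\Psi$.

If $|w|\ge t\sqrt\Psi$, then $|\partial_\zeta\Psi|=2Q|w|\gtrsim t^3\sqrt\Psi$, and (23) follows from $\kappa\ge8$. If $|w|<t\sqrt\Psi$, then $h\ge\Psi/10$, and (12) gives $|h'|\gtrsim t^{\kappa/2-1}\sqrt\Psi$. In this case, (11) yields

$$|\partial_sR|\lesssim\Psi+t^{2K-2}\lesssim t^{\kappa/2}\sqrt\Psi=o(|h'|),$$

and (23) follows again.

The metrics are uniformly bounded. By (14) and (23), the iterates stay within $O(t)=o(\Delta\bar t^{-3/5})$ of $y_0$, up to and including the first one with $\Psi\le\frac32t^{2K}$. By Lemmas 4.2 and 4.3, the stage cannot end earlier. At that iterate $s-t=o(t)$, so (18) holds. By Lemma 4.4, $x_j$ is parked with index $l+1$, and (16) completes the proof. ∎

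**Remark 4.1.** Let $M=1$, let $\mu_0$ be small, and let the schedule be geometric. Then both examples also cycle with the regularized Hessian metric $\nabla^2\varphi_{\mu_j}+LI$, for any fixed $L>\max_{\overline{\mathcal D}}\|\nabla^2g\|$. Indeed, descent from a parked point or from $\mathcal U$ keeps $s\asymp t$, whatever the metric. Since

$$\mu_j\nabla^2B=\frac{2\mu_j}sI+\frac{\mu_j}{s^2}\nabla c_1\nabla c_1^\top,$$

this metric satisfies (4) if $\kappa=1$ and is uniformly bounded if $\kappa\ge8$, with constants independent of the small $\mu_0$.

### 4.6. Proof of Theorem 3.3

All statements below concern small $\mu$. The function $(x,\mu)\mapsto S_\mu(x)$ is semi-algebraic, because $\nabla B$ is. Hence $Z_\mu$ consists of distinct $C^1$ semi-algebraic branches $\chi_1(\mu),\ldots,\chi_P(\mu)$, with $P\ge1$. These are bounded, so they converge as $\mu\to0$.

For fixed $\mu$, the function $S_\mu$ is lower semicontinuous. It tends to $+\infty$ at the boundary of $\mathcal D$, since $\partial f$ and $\nabla g$ are bounded on $\mathcal D$, while $B(x)-B(x^\circ)\le\|\nabla B(x)\|\,\mathrm{diam}\,\mathcal D$ for any $x^\circ\in\mathcal D$. Its infimum over $\{\mathrm{dist}(\cdot,Z_\mu)\ge\mu^a\}$ is thus positive, and it is semi-algebraic in $\mu$. So for every integer $a\ge1$ there is an integer $b(a)\ge1$ such that

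$$\mathrm{dist}(x,Z_\mu)\ge\mu^a\quad\Longrightarrow\quad S_\mu(x)\ge\mu^{b(a)}. \tag{24}$$

Fix $a$ so large that the branches are more than $8\mu^a$ apart, and that $c_i\le-\mu^a$ for all $i$ on the balls of radius $4\mu^a$ around them. On these balls, $\Phi_\mu$ is $O(\mu^{-a})$-Lipschitz and $\nabla\varphi_\mu$ is $O(\mu^{-2a})$-Lipschitz. Put $b=b(a)$.

*Leaving a branch has a polynomial cost.* Suppose that a stage with parameter $\mu$ starts within $\mu^a$ of $\chi_l(\mu)$ and reaches a distance greater than $3\mu^a$ from it. We claim that $\Phi_\mu$ decreases by at least a constant times $\mu^{3a+b}$.

This follows from (5) if some step has length at least $\mu^a$. Otherwise, consider the first exit from the ball of radius $3\mu^a$, and the steps leading to it from the last preceding visit to the ball of radius $\mu^a$. These steps lie in the ball of radius $4\mu^a$, and their total length is at least $2\mu^a$. For each of them,

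$$\nabla\varphi_\mu(x^+)-\nabla\varphi_\mu(x)-Ad/\gamma\in\partial\Phi_\mu(x^+).$$

Since $\|A\|\lesssim1/\mu$ and $\gamma\le\bar\gamma$, (24) gives $\mu^b\le S_\mu(x^+)\lesssim\mu^{-2a}\|d\|/\gamma$. By (5), the step decreases $\Phi_\mu$ by at least a constant times $\mu^{2a+b}\|d\|$. Summing proves the claim.

*Choice of $q$.* Let $a'=4a+b+1$. Choose $q>b(a')$ such that $\|\chi_l'(\mu)\|\le\mu^{a'-q}$ for every $l$. By Lemma 4.1 and (24), for large $j$ there is a unique index $l_j$ with $\|x_j-\chi_{l_j}(\mu_j)\|<\mu_j^{a'}$. Since the branches converge, this proves (i).

Under the hypothesis of (ii), $\mu_{j-1}/\mu_j\to1$, and the bound on $\chi_l'$ gives $\|x_{j-1}-\chi_{l_{j-1}}(\mu_j)\|\lesssim\mu_j^{a'}$. Put $F_l(\mu)=\Phi_\mu(\chi_l(\mu))$. Then

$$\Phi_{\mu_j}(x_{j-1})-\Phi_{\mu_j}(x_j)=F_{l_{j-1}}(\mu_j)-F_{l_j}(\mu_j)+O(\mu_j^{3a+b+1}).$$

By the claim, for large $j$, a change $l_j\ne l_{j-1}$ forces $F_{l_j}(\mu_j)<F_{l_{j-1}}(\mu_j)$.

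*The order of the branches stabilizes.* Each function $(F_l-F_{l'})/\mu$ is $C^1$ near $0$, with a semi-algebraic derivative. It is therefore constant or strictly monotone near $0$, so $F_l-F_{l'}$ has a constant sign there, possibly zero. Every late change of index thus moves strictly downward in a fixed ordering of finitely many branches. Hence $l_j$ is eventually constant, and $(x_j)_{j\in\mathbb N}$ converges. ∎

## 5. CONCLUSION

The convergence of the outer iterates of PIPA does not extend from convex to polynomial objectives, even on a ball and under strict complementarity. Under Assumption 3.1 and Condition 3.1, with accurate inner solves, a schedule guarantees convergence on all problems exactly when its decrements are smaller than every power of $\mu$. A nonconvex convergence theorem for geometric schedules must therefore restrict the problem further or modify the method. We have not treated subproblems with infinitely many stationary points, or Newton metrics without regularization. We also do not know whether strict complementarity can be combined with the loose tolerances of Theorem 3.2.
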